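# Estimation of a semiparametric transformation model with a measurable regression function: Light tails and the Gaussian exception

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the model $\Lambda_\theta(Y)=m(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has an unknown density, the published root-$n$ estimators of $\theta$ require a smooth function $m$. We construct an estimator for which $m$ need only be measurable and $X$ may lie in any separable metric space. It is root-$n$ consistent and asymptotically normal under identifiability, exponential moments and a rank condition. When the response is bounded and $X$ has no atoms, we also find the exact local asymptotic minimax variance, which the estimator approaches arbitrarily closely.

For the Yeo–Johnson family with $0<\theta<2$, these conditions hold for every non-Gaussian error density, provided that $E\exp(|\Lambda_\theta(Y)|^{1+\eta})<\infty$ for some $\eta>0$ and the support of $m(X)$ contains an interval. For this family, Gaussian errors and a uniform design, no estimator is root-$n$ consistent at all continuous $m$. The minimax rate over measurable $m$ is then $(\log n)^{5/4}/\sqrt n$, when the density of $Y$ at zero is bounded below.

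**Keywords and phrases:** Asymptotic normality, efficiency bound, mean-periodic functions, minimax rate, parametric transformation, semiparametric regression.

**Contents:** 1. Introduction. 2. Main idea of the new estimators. 3. Definition of the estimators. 4. Asymptotic results. 5. Examples. 6. Conclusions. Appendix A: Proofs.

## 1. Introduction

A response is often transformed so that the covariates act on its location only. The standard families are those of Box and Cox (1964) and Yeo and Johnson (2000), both proposed for parametric models. Horowitz (1996) estimated an unspecified transformation under a linear regression function. Chiappori et al. (2015) and Colling and Van Keilegom (2019) left both functions unspecified.

We study the intermediate model

$$\Lambda_{\theta_0}(Y)=m(X)+\varepsilon. \tag{1}$$

Here $\{\Lambda_\theta:\theta\in\Theta\subset\mathbb R^k\}$ is a known family of increasing functions and $m$ is unknown. The error is independent of $X$ and has mean zero and an unknown density $f$. The data are $n$ independent copies $(X_j,Y_j)$ of $(X,Y)$.

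Linton et al. (2008) estimated $\theta_0$ by profile likelihood and by minimum distance from independence. Colling and Van Keilegom (2020) fitted $\Lambda_\theta$ by least squares to a nonparametric estimator of the transformation, and Kloodt et al. (2021) based a specification test on the same distance. The main result of Colling and Van Keilegom (2020), their Theorem 4.2, is root-$n$ asymptotic normality. It assumes that $X\in\mathbb R^d$, that $m$ is continuously differentiable, and that the density of $(X,Y)$ has more than $d+4$ derivatives on a suitable compact set. To our knowledge, all published root-$n$ results for (1) rest on smoothness of $m$.

In other models such requirements have been weakened through orthogonal moments. Mackey et al. (2018) and Jin et al. (2025) showed that non-Gaussian noise permits slow nuisance rates in partially linear regression, and that Gaussian noise is an obstruction. For known likelihoods, Bonhomme (2012) and Bonhomme et al. (2026) constructed moments that are exactly free of the nuisance parameter. Our moments are of this last kind, but $f$ is unknown. They are the exponential solutions of a convolution equation, studied by Schwartz (1947) and Malgrange (1956), and used in independent component analysis by Xiao et al. (2026).

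Our goal is to remove all smoothness conditions on $m$ and on the design. We obtain three results.

1. Under identifiability, exponential moments and a rank condition, there is a root-$n$ asymptotically normal estimator when $m$ is merely measurable (Theorem 4.2).
2. For a bounded response, the rank condition reduces to a simple non-additivity condition (Proposition 4.1). If moreover $X$ has no atoms, we find the exact local minimax variance. It equals the classical semiparametric bound when $f$ has finite Fisher information and does not vanish too quickly at its endpoints (Theorem 4.3).
3. For the Yeo–Johnson family with $0<\theta_0<2$, under the tail and support conditions of the abstract, the rank condition holds for every error law except the Gaussian. For Gaussian errors and a uniform design, root-$n$ estimation at all continuous $m$ is impossible (Theorem 4.4). The minimax rate is $(\log n)^{5/4}/\sqrt n$ when the density of $Y$ at zero is bounded below (Theorem 4.5).

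Theorem 4.2 asks more of the error law than the theorem of Colling and Van Keilegom (2020), so it does not contain that theorem. The third result shows that a restriction on the error law cannot be avoided once smoothness is dropped.

Section 2 explains the idea and Section 3 defines the estimators. Section 4 states the results, Section 5 gives examples and Section 6 concludes. The assumptions and proofs are in Appendix A.

## 2. Main idea of the new estimators

Write $Z=\Lambda_{\theta_0}(Y)$ and $M(\zeta)=Ee^{\zeta\varepsilon}$ for $\zeta\in\mathbb C$. By independence,

$$E[e^{\zeta Z}\mid X]=e^{\zeta m(X)}M(\zeta).$$

At a zero of $M$ the right side vanishes, whatever $m$ is. For example, if $\varepsilon$ is an equal mixture of $N(-a,\sigma^2)$ and $N(a,\sigma^2)$ with $a>0$, then $E[\cos(\pi Z/(2a))\mid X]=0$.

The zeros are unknown, but a disc contains finitely many of them. The nuisance pair $(m,f)$ is therefore replaced by a finite-dimensional parameter, and the generalized method of moments of Hansen (1982) applies. We parametrize the zeros by the coefficients of their polynomial, so that multiple zeros need no separate treatment. As in Chamberlain (1987), a richer set of instruments increases the information. An estimate of $m$ is needed only for a starting value, and it may converge arbitrarily slowly.

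For Gaussian errors $M$ has no zeros, and we use a feature of the Yeo–Johnson family instead. If $\theta\ne\theta_0$, the third derivative of $\Lambda_\theta\circ\Lambda_{\theta_0}^{-1}$ jumps at the origin. The density of $Z$, on the other hand, is as smooth as $f$ for every $m$. A wrong value of $\theta$ can therefore be seen in the high frequencies of the law of $\Lambda_\theta(Y)$.

## 3. Definition of the estimators

For $c\in\mathbb R^q$ let $p_c(\zeta)=\zeta^q+\sum_{l=1}^qc_l\zeta^{l-1}$. Let $\Gamma_c$ be its companion matrix, defined on the standard basis by $\Gamma_c\mathbf e_l=\mathbf e_{l+1}$ for $l<q$ and $\Gamma_c\mathbf e_q=-c$. Put

$$\rho(z,c)=\exp(z\Gamma_c)\,\mathbf e_1\in\mathbb R^q .$$

The first estimator rests on the following identity. Assumptions (A1)–(A4) are listed in Section A.1.

**Proposition 3.1.** *Assume (A1)–(A3). Suppose that $M$ has $q\ge1$ zeros in $\{|\zeta|<r\}$, counted with multiplicity. Let $p_{c_0}$ be the monic polynomial with these zeros and let $Q=M/p_{c_0}$. Then $Q(\Gamma_{c_0})$ is invertible and, for all $c\in\mathbb R^q$,*

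$$E[\rho(Z,c)\mid X]=-\exp\{m(X)\Gamma_c\}\,Q(\Gamma_c)\,(c-c_0). \tag{2}$$

Fix nested partitions $\Pi_1,\Pi_2,\dots$ that generate the $\sigma$-field of the covariate space, where $\Pi_J$ has at most $J$ cells. Such partitions exist in every separable metric space.

**Step 1: starting values.** For $W=(W_1,\dots,W_n)$, let $(\widehat AW)_j$ be the average of those $W_l$ for which $X_l$ lies in the same cell of $\Pi_{\lfloor\sqrt n\rfloor}$ as $X_j$. Define the residuals $\widehat\varepsilon_j(\theta)=\Lambda_\theta(Y_j)-(\widehat A\Lambda_\theta(Y))_j$. In the spirit of the distance from independence of Linton et al. (2008), let $\widetilde\theta$ minimize over $\Theta$

$$C_n(\theta)=\int\frac1n\sum_{j=1}^n\Big|\big(\widehat Ae^{it\widehat\varepsilon(\theta)}\big)_j-\frac1n\sum_{l=1}^ne^{it\widehat\varepsilon_l(\theta)}\Big|\,e^{-t^2}dt .$$

Put $\widetilde M(\zeta)=n^{-1}\sum_j\exp\{\zeta\widehat\varepsilon_j(\widetilde\theta)\}$.

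**Step 2: moment functions.** Choose $\tau\in(0,1)$ and an integer $N_0\ge1$. Enumerate as $(r_K,J_K)$, $K=1,2,\dots$, all pairs $(r,J)$ for which $r-\tau$ and $J$ are integers not smaller than $N_0$. Let $p_{\widetilde c_K}$ be the monic polynomial of the zeros of $\widetilde M$ in $\{|\zeta|<r_K\}$, and put $\widetilde\beta_K=(\widetilde\theta,\widetilde c_K)$. For $\beta=(\theta,c)$ define

$$\ell_K(x,y,\beta)=\big(1_A(x)\,\rho(\Lambda_\theta(y),c)\big)_{A\in\Pi_{J_K}},\qquad L_K(\beta)=\frac1n\sum_{j=1}^n\ell_K(X_j,Y_j,\beta),$$

where cells without observations are omitted. Let $\widehat G_K=\partial_\beta L_K(\widetilde\beta_K)$, and let $\widehat V_K$ be the sample mean of $\ell_K\ell_K^t$ at $\widetilde\beta_K$. Let $\widehat\lambda_K$ be the smallest eigenvalue of $\widehat G_K^t\widehat V_K^{-1}\widehat G_K$. We set $\widehat\lambda_K=0$ if the disc contains no zero or $\widehat V_K$ is singular.

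**Step 3: selection and iteration.** Let $\widehat K$ minimize $K+\tau/\widehat\lambda_K$ over $K\le n$. With all quantities taken at $\widehat K$, start from $\beta^{(0)}=\widetilde\beta$ and iterate

$$\beta^{(s+1)}=\beta^{(s)}-\widehat H\,L(\beta^{(s)}),\qquad \widehat H=(\widehat G^t\widehat V^{-1}\widehat G)^{-1}\widehat G^t\widehat V^{-1}. \tag{3}$$

The estimator $\widehat\theta$ is the $\theta$-component after $\lceil\log n\rceil$ steps. If a step is undefined, we put $\widehat\theta=\widetilde\theta$. The variance estimator $\widehat\Omega$ is the upper left $k\times k$ block of $(\widehat G^t\widehat V^{-1}\widehat G)^{-1}$.

The second estimator is specific to the Yeo–Johnson family, which can be written as

$$\Lambda_\theta(y)=\int_0^y\exp\{(\theta-1)\operatorname{sgn}(v)\log(1+|v|)\}\,dv. \tag{4}$$

Take a nonzero smooth function $w_0\ge0$ with support in $(1,2)$, and let $\xi(z)=\int\sin(tz)w_0(t)\,dt$. This is a Schwartz function whose moments all vanish. Integration by parts gives

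$$a_\xi:=\int_0^\infty z^2\xi(z)\,dz=-2\int t^{-3}w_0(t)\,dt\ne0.$$

For a frequency $\omega$, define

$$\check\theta\in\operatorname*{argmin}_{\theta\in\Theta}|\Psi_n(\theta)|,\qquad\Psi_n(\theta)=\frac1n\sum_{j=1}^n\xi\big(\omega\Lambda_\theta(Y_j)\big).$$

## 4. Asymptotic results

### 4.1. Notations and definitions

A dot denotes differentiation in $\theta$. Put $g_\theta=\dot\Lambda_\theta\circ\Lambda_\theta^{-1}$ and $g=g_{\theta_0}$. The law of $X$ is $P_X$.

Let $\mathcal E_r$ be the real span of the real and imaginary parts of the functions $z^le^{\zeta z}$, where $|\zeta|<r$ and $\zeta$ is a zero of $M$ of multiplicity greater than $l$. Put $\mathcal E=\bigcup_r\mathcal E_r$. Each $\psi\in\mathcal E$ satisfies $E\psi(a+\varepsilon)=0$ for all $a\in\mathbb R$.

Let $\mathcal H$ be the space of finite sums $h(x,z)=\sum_lb_l(x)\psi_l(z)$ with $\psi_l\in\mathcal E$, $b_l\in L_2(P_X)$ and $Eb_l(X)=0$. Write

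$$\|h\|^2=Eh^2(X,\varepsilon),\qquad D(h)=E[g(Z)\,\partial_zh(X,\varepsilon)].$$

The rank condition is

**(R)** $D(\mathcal H)=\mathbb R^k$.

Under (R), the formula

$$u^t\Omega u=\inf\{\|h\|^2:h\in\mathcal H,\ D(h)=u\} \tag{5}$$

defines a positive semidefinite matrix $\Omega$.

For each $K$, let $\beta_0=(\theta_0,c_0)$, with $c_0$ as in Proposition 3.1 for $r=r_K$. Let $G_K=E\partial_\beta\ell_K$ and $V_K=E\ell_K\ell_K^t$ at $\beta_0$, omitting cells of probability zero. Define $\lambda_K$ and $\Omega_K$ from these matrices in the same way as $\widehat\lambda_K$ and $\widehat\Omega$.

Finally, consider models $(\theta_n,m_n,f_n)$ that satisfy (A1) with the same $P_X$. We call them a *convergent sequence* if $\theta_n\to\theta_0$, $m_n(X)\to m(X)$ in probability, $\int|f_n-f|\to0$, and each expectation in (A3) is bounded in $n$. No rate is imposed, and the constant sequence is allowed.

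### 4.2. Consistency and asymptotic normality

**Theorem 4.1.** *Assume (A1)–(A4). Along every convergent sequence, $\widetilde\theta-\theta_0=o_P(1)$ and $\sup_{|\zeta|\le r}|\widetilde M(\zeta)-M(\zeta)|=o_P(1)$ for each $r$.*

**Theorem 4.2.** *Assume (A1)–(A4) and (R). For every $N_0$ and every $\tau$ outside a countable set, there is an index $K^*$ such that, along every convergent sequence,*

$$\sqrt n(\widehat\theta-\theta_n)\xrightarrow{d}N(0,\Omega_{K^*})\qquad\text{and}\qquad\widehat\Omega\xrightarrow{P}\Omega_{K^*}.$$

*The matrix $\Omega_{K^*}$ is positive definite, $\Omega_{K^*}\ge\Omega$, and $\Omega_{K^*}\to\Omega$ as $N_0\to\infty$.*

The countable set depends on the true model. It is avoided almost surely if $\tau$ is drawn once from the uniform distribution, and then $\sqrt n\,\widehat\Omega^{-1/2}(\widehat\theta-\theta_n)\xrightarrow{d}N(0,I_k)$.

### 4.3. Bounded responses and efficiency

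Consider the condition

**(B)** $Y$ takes its values in a compact subset of the domain $\mathcal Y$ of the transformations.

Together with (A2), it implies (A3).

**Proposition 4.1.** *Assume (A1), (A2) and (B). Then (R) holds if and only if there are no $u\ne0$ and functions $a,b$ such that $u^tg(Z)=a(X)+b(\varepsilon)$ almost surely.*

The excluded case is the one in which a change of $\theta$ can be absorbed, to first order, by $m$ and $\varepsilon$.

Let $\mathcal U_\delta$ consist of the models $(\theta',m',f')$ with design $P_X$ for which $|\theta'-\theta_0|$, $\sup|m'-m|$ and $\int|f'-f|$ are at most $\delta$, and $\operatorname{supp}f'\subset\operatorname{supp}f+[-\delta,\delta]$. Fix $u\in\mathbb R^k$ and a bounded, continuous, nondecreasing loss $\mathcal L\ge0$, and put

$$\mathcal R_n(\delta)=\inf_{T}\ \sup_{(\theta',m',f')\in\mathcal U_\delta}E\,\mathcal L\big(\sqrt n\,|T-u^t\theta'|\big).$$

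Here and below, estimators $T$ may be randomized.

**Theorem 4.3.** *Assume (A1), (A2), (A4), (B) and (R), and let $P_X$ be nonatomic.*

*(i) With $\mathcal N$ standard normal,*

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\delta)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\delta)=E\,\mathcal L\big(|\mathcal N|\sqrt{u^t\Omega u}\big).$$

*(ii) Suppose also that $f$ is absolutely continuous on $\mathbb R$ with $\int f'^2/f<\infty$. Let $[\alpha_1,\alpha_2]$ be the convex hull of its support, and suppose that $P(\varepsilon<\alpha_1+t)$ and $P(\varepsilon>\alpha_2-t)$ are at least $ct^4$ for some $c>0$ and all small $t>0$. Then $\Omega=I_{\rm eff}^{-1}$.*

In (ii), $I_{\rm eff}$ is the classical efficient information. It is the covariance matrix of what remains of the score $S=g'(Z)+g(Z)(f'/f)(\varepsilon)$ after projection on the closed span of the square integrable functions $a(X)(f'/f)(\varepsilon)$, $b(\varepsilon)$ and $c(X)$. For these error laws, smoothness of $m$ improves neither the rate nor the efficiency bound.

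### 4.4. The Yeo–Johnson family

In this subsection $\Lambda_\theta$ is given by (4), $\Theta\subset(0,2)$ is a compact interval of positive length, and (A1) is assumed.

**Theorem 4.4.** *(i) Let $\theta_0$ be interior to $\Theta$. Suppose that $E\exp(|Z|^{1+\eta})<\infty$ for some $\eta>0$ and that the support of $m(X)$ contains an open interval. If $\varepsilon$ is not Gaussian, then (A2)–(A4) and (R) hold, so that Theorem 4.2 applies.*

*(ii) Let $X$ be uniform on $[0,1]^d$ and let $\varepsilon\sim N(0,\sigma^2)$ with $\sigma$ known. For any sequence of estimators $T_n$, the set of pairs $(\theta,m)$ at which $\sqrt n(T_n-\theta)=O_P(1)$ is meagre in $\Theta\times C([0,1]^d)$.*

By Baire's theorem, every estimator in (ii) fails at some fixed interior $\theta$ and some fixed nonconstant continuous $m$. Such a model satisfies every hypothesis of (i) except non-Gaussianity.

To measure the loss, let $\mathcal P(\kappa,B)$ be the class of models (1) with design $P_X$, $\theta_0\in\Theta$ and measurable $m$ for which

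$$|Ee^{it\varepsilon}|\le B\exp(-|t|^\kappa/B)\quad\text{for all real }t,\qquad f_Y(0)\ge1/B.$$

Here $f_Y$ is the continuous density of $Y$. No moment condition is placed on $m(X)$.

**Theorem 4.5.** *(i) Let $\kappa>0$, $B\ge1$ and $\omega=(B\log n)^{1/\kappa}$. Then $\check\theta-\theta_0=O_P(\omega^{5/2}/\sqrt n)$ uniformly over $\mathcal P(\kappa,B)$. At each member with $\theta_0$ interior to $\Theta$,*

$$\frac{\sqrt n}{\omega^{5/2}}(\check\theta-\theta_0)\xrightarrow{d}N\Big(0,\frac{\int\xi^2}{a_\xi^2f_Y(0)}\Big).$$

*(ii) If $P_X$ is nonatomic and $B\ge4$, there is a $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_T\ \sup P\big(|T-\theta_0|\ge c(\log n)^{5/4}/\sqrt n\big)\ge\tfrac14,$$

*where the supremum is over the members of $\mathcal P(2,B)$ with $N(0,1)$ errors.*

## 5. Examples

Take the Box–Cox or the Yeo–Johnson family, assume (A1), (A2) and (B), and let $m(X)$ be nondegenerate. Then $g'$ equals $\log y$ or $\operatorname{sgn}(y)\log(1+|y|)$ at $y=\Lambda_{\theta_0}^{-1}(z)$. Hence $g$ is strictly convex, and Proposition 4.1 gives (R). Condition (A4) follows as in the proof of Theorem 4.4(i). Theorem 4.2 therefore holds with no further condition on $m$, $f$ or $P_X$. The densities proportional to $(1-z^2)_+^\alpha$ with $1<\alpha\le3$ satisfy the conditions on $f$ in Theorem 4.3(ii).

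Now take the Yeo–Johnson family with $0<\theta_0<2$ and a bounded $m(X)$ whose support contains an interval. Theorem 4.4(i) covers all finite normal mixtures that are not themselves normal. It also covers the densities proportional to $\exp(-|z|^\alpha)$ with $\alpha>1$ and $\alpha\ne2$. Theorem 4.5(i) covers normal errors with $\kappa=2$, and logistic and $t_{10}$ errors with $\kappa=1$.

## 6. Conclusions

Under the light-tail and rank conditions of Theorem 4.2, the transformation parameter can be estimated at the parametric rate without any smoothness of the regression function. For the Yeo–Johnson family, in the setting of Theorem 4.4, the Gaussian law is the only exception, and Theorem 4.5 gives its minimax cost.

The results have some limitations. The exact variance bound is proved only for bounded responses. The estimator $\check\theta$ requires $\kappa$ and $B$, and we have not combined the two estimators into one adaptive procedure. Some laws, such as the Laplace law, are covered by neither. Finally, the results are asymptotic and we report no simulations.

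## Appendix A: Proofs

### A.1. Assumptions

**(A1)** The partitions $\Pi_J$ generate the $\sigma$-field of the covariate space, and $m$ is measurable. The error is independent of $X$ and has mean zero and a Lebesgue density $f$.

**(A2)** $\Theta$ is compact and $\theta_0$ is an interior point. The response lies in an open interval $\mathcal Y$. The map $(\theta,y)\mapsto\Lambda_\theta(y)$ is $C^2$ on a neighbourhood of $\Theta\times\mathcal Y$, and $\Lambda_\theta'>0$.

**(A3)** $E\sup_{\Theta}|\Lambda_\theta(Y)|^2<\infty$. For some neighbourhood $\Theta_0$ of $\theta_0$, $E\sup_{\Theta_0}|\dot\Lambda_\theta(Y)|^4<\infty$ and $E\exp\{c\sup_{\Theta_0}|\Lambda_\theta(Y)|\}<\infty$ for all $c>0$.

**(A4)** The variable $\varepsilon(\theta)=\Lambda_\theta(Y)-E[\Lambda_\theta(Y)\mid X]$ is independent of $X$ only for $\theta=\theta_0$.

Condition (A4) says that $\theta_0$ is identifiable. By (A3) and Jensen's inequality, $m(X)$ and $\varepsilon$ have all exponential moments, so $M$ is entire.

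### A.2. Proofs of the main results

We use the following known results.

**(F1)** Let $\varepsilon$ be bounded and let $I$ be an open interval containing its support. If $\psi\in C^\infty(I)$ is real and $E\psi(a+\varepsilon)=0$ whenever $a+\operatorname{supp}f\subset I$, then $\psi$ is a limit in $C^\infty(I)$ of elements of $\mathcal E$. This is Malgrange's approximation theorem (Hörmander, 1983, Section 16.4).

**(F2)** An entire quotient of two entire functions of exponential type has exponential type. A function of exponential type that is bounded on a line through the origin has completely regular growth. The indicator of a product is the sum of the indicators if one factor has completely regular growth. A function of exponential type zero that is bounded on a line is constant (Levin, 1980, Chapters I, III and V).

**(F3)** A nondegenerate law whose moment generating function is entire, of finite order and without zeros is Gaussian. This combines the theorems of Hadamard and Marcinkiewicz (Lukacs, 1970, Chapter 7).

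**(F4)** A family whose root density is $C^1$ in $t$ and whose Fisher information is finite and continuous is differentiable in quadratic mean. The law of any statistic inherits this property, with the conditional expectation of the score as its score. If the information at $t=0$ is $I>0$, the local asymptotic minimax risk for estimating $at$ under a bowl-shaped loss is at least the risk of $N(0,a^2/I)$ (van der Vaart, 1998, Lemma 7.6, Section 25.5 and Theorem 8.11). The last bound also holds if the information is only at most $I$, since an independent normal variable with mean proportional to $t$ can be appended to each observation.

**(F5)** If $v$ is a polynomial of degree at most $J$ and $A\sim N(0,1)$, then $\|v(A)\|_4\le3^{J/2}\|v(A)\|_2$ (Janson, 1997, Chapter 5).

The letter $C$ denotes constants that may change from line to line.

**Proof of Proposition 3.1.** The zeros of $M$ come in conjugate pairs, so $c_0$ is real. By independence, the left side of (2) equals $\exp\{m(X)\Gamma_c\}Q(\Gamma_c)p_{c_0}(\Gamma_c)\mathbf e_1$. Since $p_c(\Gamma_c)=0$ and $\Gamma_c^{l-1}\mathbf e_1=\mathbf e_l$,

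$$p_{c_0}(\Gamma_c)\mathbf e_1=(p_{c_0}-p_c)(\Gamma_c)\mathbf e_1=c_0-c.$$

The eigenvalues of $Q(\Gamma_{c_0})$ are the values of $Q$ at the roots of $p_{c_0}$. They are nonzero because $p_{c_0}$ carries the full multiplicities. $\square$

**Proof of Theorem 4.1.** First take the constant sequence. Write $|W|_n=n^{-1}\sum_j|W_j|$, and note that $\widehat A$ is a contraction for this norm. We claim that, for every integrable $W=w(X,Y)$,

$$E\,\big|\widehat AW-E(W\mid X)\big|_n\to0. \tag{6}$$

By the contraction property we may take $W$ bounded. With $J=\lfloor\sqrt n\rfloor$, write

$$W=\{W-E(W\mid X)\}+\{E(W\mid X)-E(W\mid\Pi_J)\}+E(W\mid\Pi_J).$$

The cell averages of the first term have expected empirical mean square at most $CJ/n$. The second term tends to zero in $L_1$ by martingale convergence. The third is unchanged by $\widehat A$. This proves (6).

The criterion $C_n(\theta)$ is Lipschitz for $|\cdot|_n$ in the residuals, and hence in $(\Lambda_\theta(Y_j))_j$, with an absolute constant. Applying (6) to $\Lambda_\theta(Y)$ and then to $e^{it\varepsilon(\theta)}$ gives

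$$C_n(\theta)\xrightarrow{P}C_\infty(\theta)=\int E\big|E[e^{it\varepsilon(\theta)}\mid X]-Ee^{it\varepsilon(\theta)}\big|\,e^{-t^2}dt .$$

By (A2) and (A3), $E\sup_{|\theta-\theta'|\le\delta}|\Lambda_\theta(Y)-\Lambda_{\theta'}(Y)|\to0$ as $\delta\to0$. The convergence is therefore uniform and $C_\infty$ is continuous. By (A4) its only zero is $\theta_0$. It follows that $\widetilde\theta\to\theta_0$ and $|\widehat\varepsilon(\widetilde\theta)-\varepsilon|_n\to0$ in probability.

The inequalities of Cauchy–Schwarz and Jensen give, for every $c>0$,

$$\big|\exp(c|\widehat\varepsilon(\widetilde\theta)|)\big|_n\le\big|\exp(2c|\Lambda_{\widetilde\theta}(Y)|)\big|_n=O_P(1).$$

For $|\zeta|\le r$ we have $|e^{\zeta a}-e^{\zeta b}|\le(2r|a-b|)^{1/2}e^{r(|a|+|b|)}$. By Cauchy–Schwarz, $\widetilde M$ is thus uniformly within $o_P(1)$ of $n^{-1}\sum_je^{\zeta\varepsilon_j}$ on this disc. The latter converges uniformly to $M$.

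For a general convergent sequence, use the same $X$ in all models and couple the errors through their quantile functions. The responses then satisfy $Y^{(n)}\to Y$ in probability. Uniform integrability gives $E\sup_\Theta|\Lambda_\theta(Y^{(n)})-\Lambda_\theta(Y)|\to0$. The Lipschitz and exponential moment bounds above transfer both conclusions. $\square$

The next lemma relates $\Omega_K$ to (5).

**Lemma A.1.** *Assume (A1)–(A3) and (R). The matrix $V_K$ is positive definite whenever the disc of radius $r_K$ contains a zero of $M$, and $\lambda_K>0$ for some $K$. There are matrices $\Omega^{(N)}\downarrow\Omega$, defined for large $N$, with the following property. If $\lambda_K>0$, then $\Omega_K\ge\Omega$ and, for large $N_0$, $\Omega_K\le\Omega^{(N_0)}$.*

*Proof.* Fix $(r,J)$, drop the index $K$ and write $\Gamma=\Gamma_{c_0}$. The components of $\rho(\cdot,c_0)$ are a fundamental system for $p_{c_0}(d/dz)\psi=0$, and hence a basis of $\mathcal E_r$. For $w=(w_A)_A$ we have $w^t\ell(X,Y,\beta_0)=h_w(X,\varepsilon)$, where

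$$h_w(x,z)=b_w(x)^t\rho(z,c_0),\qquad b_w(x)^t=\sum_A1_A(x)\,w_A^t\exp\{m(x)\Gamma\}.$$

On a cell with $w_A\ne0$, this is a nonzero real-analytic function of $Z$. Since $Z$ has a conditional density, $w^tVw=\|h_w\|^2>0$ for $w\neq0$.

Extend $D$ to all $h_w$ by the same formula. By (2),

$$w^tG=\big(D(h_w)^t,\ -E[b_w(X)]^tQ(\Gamma)\big). \tag{7}$$

Let $\mathcal H_{r,J}=\{h_w:Eb_w(X)=0\}$. These are the elements of $\mathcal H$ that have the form $\psi(m(x)+z)$, $\psi\in\mathcal E_r$, on each cell of $\Pi_J$. So $\mathcal H_{r,J}$ increases in both indices. If $G$ has full column rank, then $v^t(G^tV^{-1}G)^{-1}v=\min\{w^tVw:G^tw=v\}$. Taking $v=(u,0)$ and using (7), we obtain

$$u^t\Omega_Ku=\min\{\|h\|^2:h\in\mathcal H_{r,J},\ D(h)=u\}. \tag{8}$$

For fixed $r$ and varying $J$, the functions $b_w$ are dense in $L_2(P_X)^q$. Indeed, a bounded $b$ that vanishes where $|m|$ is large satisfies $b^t=s^t\exp(m\Gamma)$ with $s$ bounded. Moreover $E(s\mid\Pi_J)\to s$ boundedly almost surely, and $\exp\{m(X)\Gamma\}$ is square integrable.

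It follows that $w\mapsto Eb_w(X)$ is onto $\mathbb R^q$ for large $J$. Correcting means by $q$ fixed functions $b_w$, we see that each $h\in\mathcal H$ is a limit of elements of $\bigcup_J\mathcal H_{r,J}$ for some $r$, with convergence of the coefficients in $L_2(P_X)$. By Hölder's inequality and (A3), the values of $D$ converge too.

By (R), $D(\mathcal H_{N,N})=\mathbb R^k$ for large $N$. Let $u^t\Omega^{(N)}u$ be the right side of (8) for $r=J=N$. Correcting the value of $D$ by $k$ fixed elements shows that $\Omega^{(N)}\downarrow\Omega$. The stated inequalities now follow from (8).

Finally, take $r$ large and then $J$ large. By (7), the range of $G^t$ contains $\mathbb R^k\times\{0\}$ and projects onto $\mathbb R^q$. Hence $G$ has full column rank. $\square$

**Proof of Theorem 4.2.** Exclude the countably many $\tau$ for which a zero of $M$ lies on one of the circles $|\zeta|=r_K$. As $\tau$ varies, each $\lambda_K$ takes countably many values. After excluding countably many further $\tau$, the finite numbers among the $K+\tau/\lambda_K$ are therefore distinct. By Lemma A.1 they have a unique minimizer $K^*$.

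Fix $K$. The moment generating functions of $f_n$ converge to $M$ locally uniformly. So does $\widetilde M$, in probability. By Hurwitz's theorem, the corresponding polynomials have the degree of $p_{c_0}$ with probability tending to one, and their coefficients converge to $c_0$. If this degree is zero, then $\widehat\lambda_K=\lambda_K=0$ with probability tending to one. Otherwise, let $\beta_n$ be the true parameter of the $n$th model. Then $\beta_n\to\beta_0$ and $\widetilde\beta_K\to\beta_0$ in probability, and $EL_K(\beta_n)=0$ by (2).

Near $\beta_0$ we have

$$|\ell_K|^2+|\partial_\beta\ell_K|\le C\sup_{\Theta_0}\,(1+|\dot\Lambda_\theta(Y)|)\,e^{C|\Lambda_\theta(Y)|},$$

and this envelope has a second moment that is bounded in $n$. We use the coupling from the proof of Theorem 4.1 and the uniform law of large numbers. They show that the sample means of $\partial_\beta\ell_K$ and $\ell_K\ell_K^t$ converge uniformly near $\beta_0$ to their continuous expectations under the limit model. Hence $\widehat G_K\to G_K$, $\widehat V_K\to V_K$ and $\widehat\lambda_K\to\lambda_K$ in probability. Since $K+\tau/\widehat\lambda_K\ge K$, only finitely many indices compete, and $P(\widehat K=K^*)\to1$.

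Now take $K=K^*$. Then $\widehat H\to H=(G^tV^{-1}G)^{-1}G^tV^{-1}$, and $HG=I$. Choose a small closed ball around $\beta_0$. With probability tending to one, the ball contains $\widetilde\beta$, and the map $\beta\mapsto\beta-\widehat HL(\beta)$ sends it into itself with Lipschitz constant $1/3$. The last iterate of (3) is then within $C/n$ of the fixed point $\beta^*$, and $|\beta^*-\beta_n|\le\frac32|\widehat HL(\beta_n)|$.

Lyapunov's theorem gives $\sqrt nL(\beta_n)\xrightarrow{d}N(0,V)$. Expanding $\widehat HL(\beta^*)=0$ around $\beta_n$ yields

$$\sqrt n(\beta^*-\beta_n)=-H\sqrt nL(\beta_n)+o_P(1)\xrightarrow{d}N\big(0,(G^tV^{-1}G)^{-1}\big).$$

The remaining claims follow from Lemma A.1. $\square$

For bounded errors, the next lemma describes the functions orthogonal to $\mathcal E$.

**Lemma A.2.** *Let $\varepsilon$ be bounded and let $w\in L_2(f)$ be real and orthogonal to $\mathcal E$. Then $R(\zeta)=E[w(\varepsilon)e^{\zeta\varepsilon}]/M(\zeta)$ is entire. If $R(s)=o(|s|^{j+1})$ as $s\to\pm\infty$ for an integer $j\ge0$, then $R$ is a polynomial of degree at most $j$.*

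*Proof.* The numerator vanishes at each zero of $M$ to at least the same order, so $R$ is entire. We may assume $R\not\equiv0$. The function $M$ is bounded on the imaginary axis. Its indicator is the support function of the convex hull of $\operatorname{supp}f$, which dominates the indicator of the numerator. By (F2), $R$ has exponential type and a nonpositive indicator, so its type is zero.

Subtract from $R$ its Taylor polynomial of degree $j$ at zero, and divide by $\zeta^{j+1}$. The result has type zero and tends to zero along the real line. By (F2) it vanishes. $\square$

**Proof of Proposition 4.1.** Since $M(0)\ne0$, differentiation is a bijection of $\mathcal E$. Hence, whether or not (B) holds, (R) fails if and only if there is a $u\ne0$ such that

$$E[u^tg(Z)\psi(\varepsilon)\mid X]\ \text{ is almost surely constant for each }\psi\in\mathcal E. \tag{9}$$

If $u^tg(Z)=a(X)+b(\varepsilon)$, then (9) holds because $E\psi(\varepsilon)=0$.

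Conversely, assume (9). The space $\mathcal E$ has a countable basis. So for all $\mu,\mu'$ in a set of full measure for $m(X)$, the bounded function $w(z)=u^t\{g(\mu+z)-g(\mu'+z)\}$ is orthogonal to $\mathcal E$. For real $s$, $R(s)$ is a weighted average of $w$ and is therefore bounded. By Lemma A.2, $R$ is constant, and so $w(\varepsilon)$ is almost surely constant. Fixing $\mu'$ gives the additive representation. $\square$

Our lower bounds randomize $m$ on a very fine scale. This device goes back to Ritov and Bickel (1990) and Robins and Ritov (1997); see also Wang et al. (2008).

**Lemma A.3.** *Let $P_X$ be nonatomic and let $(X,A)$ be a random pair with $A$ real. For all $n$ and $N$ there is a random measurable function $a$, independent of the $X_j$, such that the law of $(X_j,a(X_j))_{j\le n}$ is within $n^2/N$ in total variation of the law of $n$ independent copies of $(X,A)$. If $|A|\le\delta$, one can take $|a|\le\delta$.*

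*Proof.* Split the covariate space into $N$ sets of probability $1/N$, and let $U_1,\dots,U_N$ be independent uniform variables. On the $l$th set, let $a(x)$ be the $U_l$-quantile of $A$ given $X=x$. Conditionally on the $X_j$, the two laws agree unless two of the $X_j$ fall in the same set. This has probability at most $n^2/N$. $\square$

*Latent paths.* The following construction serves in two proofs. Let $\gamma$ be the density proportional to $(1-a^2/\delta^2)_+^4$. Fix $v\in\mathbb R^k$ and put $g_v=v^tg$. For small $|t|$ consider

$$\Lambda_{\theta_0+tv}(Y)=m(X)+A+\varepsilon. \tag{10}$$

Here $A$ has conditional density $\gamma(a)\{1-t\phi(x,a)\}$ given $X=x$, and $\varepsilon$ is independent of $(X,A)$ with density $f(z)\{1-t\vartheta(z)\}$. The function $\phi$ is a finite sum of products $b(x)\alpha(a)$, with $b$ bounded, $\alpha\in C^1$ and $\int\alpha\gamma=0$. The function $\vartheta$ is bounded and $\int\vartheta f=0$. By Lemma A.3, a sample from (10) is a limit in total variation of mixtures of samples from models (1), once the mean of $\varepsilon$ is moved into $m$.

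Given $(X,\varepsilon)=(x,z)$, the density of $Y$ is $\gamma(a)\{1-t\phi(x,a)\}\Lambda'_{\theta_0+tv}(y)$ at $a=\Lambda_{\theta_0+tv}(y)-m(x)-z$. Its root is $C^1$ in $t$. By dominated convergence, the information of $(X,\varepsilon,Y)$ is finite and continuous under (B), for small $\delta$. The same holds in the setting of Theorem 4.4(ii), where $g_\theta$ and $g_\theta'$ grow polynomially.

All expectations below are taken at $t=0$. Put $W=A+\varepsilon$ and $Z^*=m(X)+W$. By (F4), the score of $(X,Y)$ is $E[S^*-\phi(X,A)-\vartheta(\varepsilon)\mid X,W]$, where

$$S^*=g_v'(Z^*)+g_v(Z^*)\,(\gamma'/\gamma)(A).$$

Let $h=h(X,W)$ be the residual of $E[S^*\mid X,W]$ after projection on the closed span of the variables $E[\phi+\vartheta\mid X,W]$. All these variables have conditional mean zero given $X$. Hence

$$E[h\mid X,A]=0,\qquad E[h\mid\varepsilon]=0, \tag{11}$$

and the infimum of the information over the paths is $Eh^2=E[hS^*]$. If only $\vartheta=0$ is allowed, the same statements hold without the second identity in (11).

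**Proof of Theorem 4.3.** (i) Any sequence taken from $\mathcal U_{\delta_n}$ with $\delta_n\to0$ is a convergent sequence. The upper bound follows by applying Theorem 4.2 to nearly least favourable sequences and then letting $N_0\to\infty$.

For the lower bound, put $\sigma^2=u^t\Omega u$, which we may assume positive, and take $v=\Omega u$ in (10). We show that

$$|E[hS^*]|\le\{\sigma+o(1)\}(Eh^2)^{1/2}\qquad\text{as }\delta\to0. \tag{12}$$

Let $\bar g(z)=Eg_v(m(X)+z)$ and $g^\circ(x,z)=g_v(m(x)+z)-\bar g(z)$. Put $\Xi=1+A(\gamma'/\gamma)(A)$. This variable has mean zero and finite variance, and its law does not depend on $\delta$. Uniform continuity of $g_v'$ gives

$$S^*=g^\circ(X,\varepsilon)\frac{\gamma'}{\gamma}(A)+\bar g(\varepsilon)\frac{\gamma'}{\gamma}(A)+g_v'(Z^*)\,\Xi+o_{L_2}(1).$$

We treat the three terms in turn.

*First term.* By (5) and Cauchy–Schwarz, $|v^tD(h_1)|\le\sigma\|h_1\|$ for $h_1\in\mathcal H$. So there is an $S_0$ in the closure of $\mathcal H$ with $\|S_0\|\le\sigma$ and $v^tD(h_1)=E[h_1S_0]$ for all such $h_1$. Both $S_0$ and $g^\circ$ have mean zero over $X$. Taking $h_1=b\psi$, we find that for almost every $x$ and all $\psi\in\mathcal E$,

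$$E[g^\circ(x,\varepsilon)\psi'(\varepsilon)]=E[S_0(x,\varepsilon)\psi(\varepsilon)]. \tag{13}$$

By (F1), this identity extends to every real $\psi\in C^\infty(\mathbb R)$ that satisfies $E\psi(a+\varepsilon)=0$ for $a$ near zero.

The density of $W$ is continuous, and it is positive exactly on $O=\operatorname{supp}f+(-\delta,\delta)$. So $h(x,\cdot)$ is locally square integrable on $O$ for almost every $x$. Let $\chi$ be smooth with compact support in $(-\delta',\delta')$, where $\delta'<\delta$. Let $\widetilde h(x,\cdot)$ equal $h(x,\cdot)$ on $\operatorname{supp}f+[-\delta',\delta']$ and zero elsewhere. By (11), the smooth function

$$\psi(z)=\int\widetilde h(x,a+z)\chi(a)\,da$$

is admissible in (13). Integrating over $x$ gives

$$-E\big[g^\circ(X,\varepsilon)\,h\,(\chi'/\gamma)(A)\big]=E\big[S_0(X,\varepsilon)\,h\,(\chi/\gamma)(A)\big].$$

Since $\gamma$ vanishes to order four at $\pm\delta$, smooth cutoffs $\chi$ of $\gamma$ can be chosen so that $\int\{(\chi-\gamma)^2+(\chi'-\gamma')^2\}/\gamma\to0$. As $A$ is independent of $(X,\varepsilon)$, we may pass to the limit on both sides. This yields

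$$\big|E[g^\circ h\,(\gamma'/\gamma)(A)]\big|=|E[S_0h]|\le\sigma(Eh^2)^{1/2}.$$

*Second term.* Let $\bar h(w)=Eh(X,w)$ and $F(z)=\int\bar h(a+z)\gamma(a)\,da$. By (11), $F(\varepsilon)=0$ almost surely. The set $O$ is a finite union of intervals, so $[z-\delta,z+\delta]\subset O$ for all but finitely many $z\in\operatorname{supp}f$. Near each such $z$, $F$ is $C^1$ and $F'(z)=-\int\bar h(a+z)\gamma'(a)\,da$. This derivative vanishes at non-isolated zeros of $F$, and isolated zeros are countable. Hence $F'(\varepsilon)=0$ almost surely, and

$$E[\bar g(\varepsilon)\,h\,(\gamma'/\gamma)(A)]=-E[\bar g(\varepsilon)F'(\varepsilon)]=0.$$

*Third term.* Since $E\Xi=0$,

$$E\big|E[\Xi\mid W]\big|\le E|\Xi|\,\sup_{|a|\le\delta}\int|f(w-a)-f(w)|\,dw\to0.$$

The variables $E[\Xi\mid W]^2$ are uniformly integrable by Jensen's inequality, so the convergence also holds in $L_2$. The factor $g_v'(Z^*)$ is a bounded function of $(X,W)$. The third term therefore contributes $o(1)(Eh^2)^{1/2}$, and (12) is proved.

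Given $\eta>0$ and a small $\delta$, (12) provides a path (10) with information at most $(\sigma+\eta)^2$. Along it, $u^t\theta$ has derivative $u^tv=\sigma^2$. For small $|t|$, the models supplied by Lemma A.3 lie in $\mathcal U_{2\delta}$. Hence (F4) gives

$$\liminf_n\mathcal R_n(2\delta)\ge E\,\mathcal L\big(|\mathcal N|\sigma^2/(\sigma+\eta)\big).$$

Letting $\delta\to0$ and then $\eta\to0$ completes the proof of (i).

(ii) The space $\mathcal E$ is orthogonal to $1$ and $f'/f$ in $L_2(f)$, because $E\psi(\varepsilon)=E\psi'(\varepsilon)=0$. Conversely, let $w\perp\mathcal E$. For large $s$,

$$M(s)\ge e^{s\alpha_2-1}P(\varepsilon>\alpha_2-1/s)\ge ce^{s\alpha_2-1}s^{-4}.$$

By Cauchy–Schwarz and dominated convergence,

$$R(s)^2\le\frac{E[w^2(\varepsilon)e^{s\varepsilon}]}{M(s)}=o(s^4).$$

The same holds as $s\to-\infty$. By Lemma A.2, $R$ is affine, so $w$ is a linear combination of $1$ and $f'/f$.

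Thus $\mathcal H$ is dense in the tensor product of $\{b\in L_2(P_X):Eb(X)=0\}$ and $\{1,f'/f\}^\perp$. This tensor product is the orthogonal complement of the nuisance space in the definition of $I_{\rm eff}$. Integration by parts gives $D(h_1)=-E[h_1S]$ on $\mathcal H$. So $D$ is continuous, and by (R) the infimum in (5) may be taken over the closure of $\mathcal H$. There it equals $u^tI_{\rm eff}^{-1}u$. $\square$

For the family (4), we have $g_\theta(0)=g_\theta'(0)=0$ and

$$g_\theta''(z)=\begin{cases}(1+\theta z)^{-1},&z\ge0,\\ \{1+(2-\theta)|z|\}^{-1},&z<0,\end{cases}\qquad(\Lambda_{\theta'}\circ\Lambda_\theta^{-1})'=\exp\{(\theta'-\theta)g_\theta'\}. \tag{14}$$

Also $|\dot\Lambda_\theta|+|\ddot\Lambda_\theta|\le C(1+|\Lambda_\theta|)^2$ uniformly on $\Theta$.

**Proof of Theorem 4.4.** (i) Condition (A2) is clear from (4). Uniformly on $\Theta$, $|\Lambda_\theta(Y)|$ is bounded by a polynomial in $|Z|$. For $\theta$ near $\theta_0$ it is at most $C(1+|Z|)^{1+\eta/2}$. This gives (A3).

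For (A4), let $z_1<z_2$ be the quartiles of $\varepsilon$ and let $T=\Lambda_\theta\circ\Lambda_{\theta_0}^{-1}$. The conditional interquartile range of $\varepsilon(\theta)$ is $T(m(X)+z_2)-T(m(X)+z_1)$. If $\theta\ne\theta_0$, then $T'$ is strictly monotone by (14). This range is then a strictly monotone function of $m(X)$, and so it is not constant.

The tail condition makes $M$ entire of finite order. By (F3), it has a zero $\zeta=s+it$, and $t\ne0$ because $M>0$ on $\mathbb R$. Suppose that (R) fails. By (9) and continuity, $\mu\mapsto E[g(\mu+\varepsilon)e^{\zeta\varepsilon}]$ is constant on the support of $m(X)$. Hence

$$U(\mu)=E[g''(\mu+\varepsilon)e^{\zeta\varepsilon}]$$

vanishes on a bounded interval $I=(x_1,x_2)$. We show that this is impossible.

Put $k_\pm(x)=g''(x)e^{\pm itx}\in L_2(\mathbb R)$ and $F(x)=e^{-sx}f(-x)\in L_1(\mathbb R)$. Then $w(x):=e^{itx}U(x)=(k_+*F)(x)$ is continuous and belongs to $L_2(\mathbb R)$. Conjugation exchanges $k_+$ and $k_-$, and $F$ is real. Therefore $k_-*w=k_-*k_+*F$ is real.

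Write $a=\theta_0$, $b=2-\theta_0$ and $w_1(x)=e^{itx}w(x)$. Since $w=0$ on $I$, (14) gives, for $\mu\in I$,

$$(k_-*w)(\mu)=e^{-it\mu}\int\frac{\nu(x)}{\mu-x}\,dx,\qquad\nu(x)=\begin{cases}a^{-1}w_1(x+1/a),&x\le x_1-1/a,\\-b^{-1}w_1(x-1/b),&x\ge x_2+1/b,\\0,&\text{otherwise.}\end{cases}$$

The right side defines a holomorphic function $\Sigma(\mu)$ on the connected open set $(\mathbb C\setminus\mathbb R)\cup I$. It is real on $I$, so $\Sigma(\bar\mu)=\overline{\Sigma(\mu)}$. Its jump across the real axis is therefore purely imaginary. Since $\nu\in L_2(\mathbb R)$, Plemelj's formula shows that this jump equals $-2\pi ie^{-itx}\nu(x)$ almost everywhere. Consequently,

$$e^{it(x-1/b)}U(x)\in\mathbb R\qquad\text{for all }x>x_2. \tag{15}$$

Let $j$ be the multiplicity of $\zeta$. On $\{|\varepsilon|\le x/2\}$, expand $g''(x+\varepsilon)$ around $x$ to order $j$. The remainder contributes $O(x^{-j-2})$ to $U(x)$, and the complementary event contributes $O(e^{-x})$. Hence

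$$x^{j+1}U(x)\to(-1)^jM^{(j)}(\zeta)/a\ne0\qquad\text{as }x\to\infty .$$

Since $t\ne0$, this contradicts (15). So (R) holds.

(ii) Let $\mathcal F_N$ be the set of pairs $(\theta,m)$ for which $P(\sqrt n|T_n-\theta|>N)\le1/4$ for all $n$. The set in the theorem is contained in $\bigcup_{N\ge1}\mathcal F_N$. For fixed $n$, the law of the sample is continuous in $(\theta,m)$ in total variation, by Scheffé's lemma. By Fatou's lemma, the probability above is then lower semicontinuous. So $\mathcal F_N$ is closed, and it remains to show that its interior is empty.

Suppose that $\mathcal F_N$ contains a closed ball of radius $\delta$ around $(\theta_0,m)$, where we may take $\theta_0$ interior to $\Theta$. By Lusin's theorem, the bound $1/4$ extends to all $m+a$ with $a$ measurable and $|a|\le\delta$. By Lemma A.3, it extends to the paths (10) with $v=1$, $\vartheta=0$ and small $|t|$.

For these paths, (11) says that $\int h(x,w)f(w-a)\,dw=0$ for almost all $x$ and almost all $|a|<\delta$. As $f$ is Gaussian, uniqueness of Laplace transforms gives $h=0$. There are thus paths with arbitrarily small information. By (F4), the limiting local maximal probability of $\{\sqrt n|T_n-\theta|>N\}$ along them can be made arbitrarily close to one. This is a contradiction. $\square$

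**Proof of Theorem 4.5.** (i) All bounds are uniform over $\mathcal P(\kappa,B)$ and $\theta\in\Theta$. Let $p$ be the density of $Z$. Since $|Ee^{itZ}|\le|Ee^{it\varepsilon}|$, the functions $p$, $p'$ and $p''$ are uniformly bounded. Also $p(0)=f_Y(0)$. With $\Psi=E\Psi_n$,

$$|\Psi(\theta_0)|\le Ce^{-\omega^\kappa/B}=\frac Cn,\qquad\operatorname{Var}\Psi_n(\theta_0)=\frac{p(0)\int\xi^2+o(1)}{n\omega}. \tag{16}$$

Let $p_\theta$ be the density of $\Lambda_\theta(Y)$. By (14), $p_\theta(0)=p(0)$ and $p_\theta'$ is uniformly bounded and Lipschitz on $[-1,1]$. Moreover,

$$g_\theta(z)=\tfrac12z^2+\tfrac16(2-\theta)z^3-\tfrac13z_+^3+O(z^4).$$

Hence $g_\theta(z)p_\theta(z)$ is the sum of a cubic polynomial, the term $-p(0)z_+^3/3$, and a remainder. The remainder is bounded by $Cz^4$ for $|z|\le1$ and by $C|z|^3\{1+p_\theta(z)\}$ otherwise. Since $\xi'$ is a Schwartz function with vanishing moments,

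$$\Psi'(\theta)=\omega\int g_\theta(z)p_\theta(z)\xi'(\omega z)\,dz=p(0)a_\xi\,\omega^{-3}+O(\omega^{-4}).$$

The first two $\theta$-derivatives of $\xi(\omega\Lambda_\theta(y))$ are bounded by $C\omega^2$. We bound the supremum of $|\Psi_n'-\Psi'|$ by its value at one point plus $\int_\Theta|\Psi_n''-\Psi''|$, and obtain $E\sup_\Theta|\Psi_n'-\Psi'|\le C\omega^2/\sqrt n$. Therefore

$$\sup_\Theta\big|\omega^3\Psi_n'(\theta)-p(0)a_\xi\big|=o_P(1). \tag{17}$$

By the definition of $\check\theta$, we have $|\check\theta-\theta_0|\le2|\Psi_n(\theta_0)|/\inf_\Theta|\Psi_n'|$. The rate follows from (16) and (17). If $\theta_0$ is interior, then $\Psi_n(\check\theta)=0$ with probability tending to one. The summands of $\Psi_n(\theta_0)$ are bounded and $n/\omega\to\infty$. The limit law now follows from Lindeberg's theorem and the mean value theorem.

(ii) Fix an interior $\theta_0$. Consider the models $\Lambda_\theta(Y)=A+\varepsilon$, where $X$, $A$ and $\varepsilon\sim N(0,1)$ are independent. If $A\sim N(0,1)$, the density of $Y$ is $r_\theta=(p\circ\Lambda_\theta)\Lambda_\theta'$, where $p$ is now the $N(0,2)$ density. Its score at $\theta_0$ is $S(Z)=g'(Z)-Zg(Z)/2$. The second $\theta$-derivative of $\sqrt{r_\theta}$ is bounded by $\sqrt{r_\theta}$ times a polynomial in $|\Lambda_\theta|$. Hence

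$$\big\|\sqrt{r_{\theta_0+\Delta}}-\big(1+\tfrac12\Delta\,S\circ\Lambda_{\theta_0}\big)\sqrt{r_{\theta_0}}\big\|_{L_2(\mathbb R)}\le C\Delta^2. \tag{18}$$

Expand $S(\sqrt2x)=\sum_{j\ge1}s_jH_j(x)$ in orthonormal Hermite polynomials. By (14), $S$ and $S'$ are locally absolutely continuous. The function $S''$ has a single jump, at zero, and elsewhere it has a derivative of polynomial growth. Three Gaussian integrations by parts give, for $j\ge3$,

$$s_j=\frac{c_1H_{j-3}(0)+t_j}{\sqrt{j(j-1)(j-2)}},\qquad\sum_jt_j^2<\infty,$$

for some constant $c_1$. Since $H_{2l+1}(0)=0$ and $H_{2l}(0)^2=4^{-l}\binom{2l}{l}=O(l^{-1/2})$,

$$\sum_{j>J}s_j^2\le CJ^{-5/2}. \tag{19}$$

Take $J=\lfloor(\log n)/8\rfloor$ and $\Delta=\eta J^{5/4}/\sqrt n$, with $\eta>0$ small. Let $v=\sum_{j\le J}2^{j/2}s_jH_j$. Because $E[H_j(A)\mid Z]=2^{-j/2}H_j(Z/\sqrt2)$, the variable $S_J=E[v(A)\mid Z]$ is the $J$th partial sum of $S(Z)$. By (F5), $\|v(A)\|_4^2\le C6^J\le Cn^{1/4}$.

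Now keep $\theta=\theta_0$ and multiply the density of $A$ by

$$\frac{\{1+\Delta v(a)/2\}^2}{1+\Delta^2Ev^2(A)/4}.$$

The new density of $Y$ is $\widetilde r=(1+\varrho)r_{\theta_0}$. Under $r_{\theta_0}$, both $\varrho-\Delta S_J$ and $(\Delta S_J)^2$ have $L_2$ norm at most $C\Delta^2n^{1/4}=o(n^{-1/2})$. For $x\ge-1$ and all real $y$,

$$|\sqrt{1+x}-1-y/2|\le3(|x-y|+y^2).$$

Together with (18) and (19), this gives

$$\big\|\sqrt{\widetilde r}-\sqrt{r_{\theta_0+\Delta}}\big\|_{L_2(\mathbb R)}\le C\Delta J^{-5/4}+o(n^{-1/2})=\frac{C\eta+o(1)}{\sqrt n}.$$

For small $\eta$ and large $n$, the laws of the two samples are thus within $1/4$ in total variation. Under one of them, any estimator errs by at least $\Delta/2$ with probability at least $3/8$.

Finally, apply Lemma A.3 to both laws and let $N\to\infty$. For the resulting random regression functions, $f_Y(0)$ converges in probability to $Ef(-A)$ by the law of large numbers. Under both laws, this limit is $1/(2\sqrt\pi)+o(1)>1/4$ for large $n$. The random models therefore belong to $\mathcal P(2,B)$ with probability tending to one, and the bound follows. $\square$
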